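# How Long Must the Block Be? A Hele-Shaw Law for Shared Output Correction of Frozen PDE Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatially shared output correction repairs a frozen PDE surrogate by mixing the $T$ lead times of its forecast at each location. We ask how large $T$ must be for such a map to remove an error in the dynamics, and answer for linear translation-invariant surrogates. In one dimension, a length independent of the grid can suffice. On a two-dimensional grid of $N$ points, and for almost every pair of convolution kernels, $N$ lead times remove the error. For every $\theta<1$, however, $\theta N$ lead times leave an error bounded away from zero, even when the map is fitted to the target itself. As the block grows, a Hele-Shaw flow erodes the surrogate's spectrum from outside. Eroded modes are corrected asymptotically exactly, while the remaining modes receive only a holomorphic correction. When the moving boundary consists of regular values of the symbol, we obtain the exact limiting error, in closed form for upwind transport. A further bound covers coupled variables and shows that accurate correction needs coefficients of size $e^{\Omega(N)}$.

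## 1 Introduction

Frozen surrogates make systematic errors when the physics changes during deployment. Block-Recursive Output Correction (BROC; Anonymous, 2026) reduces these errors with one affine map, applied at every location to the forecast values at that location. The size of this map is set by the block length and the number of variables, and does not grow with the grid. Its improvement certificate is expressed through the residual signal that such a map can capture. How much of a given physical error belongs to that signal is left open.

The map never reads a neighboring point, so it must infer spatial structure from temporal structure. In one dimension, the oscillation frequency of a traveling wave identifies its wave number. In two dimensions, frequency and decay rate together can do the same. However, a temporal filter responds to these two quantities through a holomorphic function of one complex eigenvalue. On a finite grid, a long enough filter escapes this restriction by interpolating all the eigenvalues. We determine what happens at shorter lengths.

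We make three contributions:

- We find the block length needed for full correction, including its leading constant. For almost every convolution surrogate it is $(1-o(1))N$.
- We identify which modes a shorter block corrects and, under a boundary condition that we verify for two standard systems, compute the limiting error.
- We prove an $\Omega(N)$ bound on block length and an $e^{\Omega(N)}$ bound on coefficients for maps that couple several variables.

## 2 Related Work

**Time in place of space.** Kong (2026) studies the trade between spatial context and history, using exact Gaussian computations and trained models. Pan & Duraisamy (2020) count the delays needed for exact linear prediction of periodic signals. Aldroubi et al. (2017) characterize recovery from unlimited time samples for reductive normal operators, a class that excludes spectra with interior. We treat approximate recovery from finite blocks when the limiting spectrum has interior.

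**Polynomial filters.** Najafgholizadeh & Afsharchi (2026) study the error of lattice filters at unrestricted degree, and at fixed degree as the lattice grows. Our regime lies between these two. Chan et al. (2026) exhibit large coefficients when interpolating $\bar z$ at three eigenvalues, and suggest that non-holomorphic responses behave this way generally. Theorem 2 proves an exponential version on two-dimensional grids. Khavinson & Świątek (2003) show that $\bar z=p(z)$ has at most $3T-2$ solutions when $\deg p=T>1$. That bound concerns exact equality and gives no least-squares error.

**Constrained equilibrium.** The use of constrained energy problems for discrete polynomials is due to Rakhmanov (1996) and Dragnev & Saff (1997). Kuijlaars (2000) and Beckermann & Kuijlaars (2001) use it to separate the eigenvalues that a Krylov method resolves from those it does not. We borrow this separation. The relation between planar equilibrium problems and Hele-Shaw flow is also established (Entov & Etingof, 1991; Hedenmalm & Makarov, 2013). Equilibrium estimates determine polynomial sizes up to factors $e^{o(N)}$, which cannot distinguish a positive limiting error from zero. We remove those factors by localizing the standard oversampling argument for Gaussian-weighted holomorphic functions (cf. Seip & Wallstén, 1992).

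## 3 Shared Output Correction on a Periodic Grid

### 3.1 Forecast and Error Representation

The grid is $\mathbb Z_L^2$, with $N=L^2$ points. The band $B$ is either the torus $\mathbb R^2/2\pi\mathbb Z^2$ or a disc $|k|\le\kappa<\pi$. Let $B_L$ contain the nonzero wave numbers in $B\cap(2\pi/L)\mathbb Z^2$. The real input field is

$$u(x)=N^{-1/2}\sum_{k\in B_L}\hat u(k)e^{ik\cdot x},\qquad w_L(k)=|\hat u(k)|^2 .$$

We omit the spatial mean because the intercept absorbs it.

The forecast $v_t$ at lead $t$ has Fourier coefficients $g^t\hat u$. The target $y$, the true field at one fixed lead, has coefficients $h\hat u$. The symbols $g,h$ are real-analytic near $B$ and satisfy $g(-k)=\overline{g(k)}$ and $h(-k)=\overline{h(k)}$.

Each output coordinate of BROC has the form $b+\sum_{t=1}^Tc_tv_t(x)$. Let $\mathcal P_T$ be the polynomials of degree at most $T$ that vanish at zero, and put $\|f\|_L^2=N^{-1}\sum_{B_L}w_L|f|^2$. By Parseval's identity, the least attainable error is

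$$E_L(T)=\min_{b,c}\frac1N\sum_x\Big|y(x)-b-\sum_{t=1}^Tc_tv_t(x)\Big|^2=\min_{p\in\mathcal P_T}\|h-p\circ g\|_L^2. \tag{1}$$

Complex coefficients give the same minimum, since conjugating them preserves the convex objective. The minimizer sees the whole target. Thus $E_L(T)$ bounds BROC's error from below for every training history, sensor layout and delay.

**Assumption 1.** With $dm=dk/4\pi^2$ on $B$, the measures $N^{-1}\sum w_L(k)\delta_k$ converge weakly to $w\,dm$, where $w$ is continuous and positive. Moreover, $N^{-1}\sum w_L(k)^{-1/3}=O(1)$.

This holds almost surely for stationary Gaussian inputs with power spectrum $w$ (Appendix B.1). It also holds for $w_L=w$. In that case, Equation 1 is the least expected error of *any measurable* pointwise corrector on Gaussian inputs, because Gaussian conditional means are affine.

### 3.2 Spectrum and Cavity

Write $\{f_1,f_2\}=\partial_1f_1\,\partial_2f_2-\partial_2f_1\,\partial_1f_2$. The map $g$ is a local diffeomorphism into $\mathbb C$ exactly where $\{g,\bar g\}\ne0$. There, $\{g,h\}=0$ is the Cauchy–Riemann equation for $h$ as a function of $g$.

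**Assumption 2.** The spectrum is two-dimensional: $\{g,\bar g\}\not\equiv0$.

**Assumption 3.** For some $A$ and all large $L$, distinct points of $g(B_L)\cup\{0\}$ are at least $L^{-A}$ apart.

Let $\Lambda_L=g(B_L)\setminus\{0\}$ be the set of distinct nonzero eigenvalues, $M=|\Lambda_L|$, and $\sigma_L$ the uniform probability measure on $\Lambda_L$. We work along a sequence of grids for which $\sigma_L$ converges weakly to a measure $\sigma$. Every sequence has such a subsequence.

Polynomials in $\mathcal P_M$ take arbitrary values on $\Lambda_L$, so $E_L(M)$ is the error of an unlimited block. Let $R$ be the set of *regular values*: the nonzero points of $g(B)$ whose preimages all lie in the interior of $B$ and satisfy $\{g,\bar g\}\neq0$.

**Proposition 1.** *Under Assumption 2, for each $\theta\in(0,1)$ there is a unique compact set $K_\theta$ that has $\sigma(K_\theta)=1-\theta$ and is the set of minimizers of*

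$$U(z)=\int_{\mathbb C\setminus K_\theta}\log|z-\zeta|\,d\sigma(\zeta).$$

*Its complement is connected, and $R\cap\partial K_\theta$ has zero area.*

We call $K_\theta$ the *cavity*. The function $V=U-\min U$ satisfies

$$V\ge0,\qquad \Delta V=2\pi\,\sigma|_{\{V>0\}},\qquad V(z)=\theta\log|z|+O(1)\quad(z\to\infty). \tag{2}$$

This is the weak form of Hele-Shaw flow. Fluid enters from infinity into a medium with pore volume $\sigma$, and $K_\theta$ is the bubble left at time $\theta$. The cavity does not depend on the true dynamics or on the power spectrum $w$.

## 4 Guarantees and Limits

Define the error of the best correction of unrestricted degree, counted only in the cavity:

$$\mathcal E(\theta)=\inf_{p(0)=0}\int_{g^{-1}(K_\theta)}|h-p\circ g|^2\,w\,dm, \tag{3}$$

where $p$ ranges over polynomials.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $T/M\to\theta\in(0,1)$. Let $p_L$ attain Equation 1.*

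*(a) If $E_L(M)\to0$, then $\|(h-p_L\circ g)\mathbf 1_{\{g\in Q\}}\|_L\to0$ for every compact $Q$ disjoint from $K_\theta$. Moreover, $\limsup E_L(T)\le\mathcal E(\theta)$.*

*(b) The $p_L$ are uniformly bounded on compact subsets of $R\cap\operatorname{int}K_\theta$, an open set of $\sigma$-measure $1-\theta$. If $\{g,h\}\not\equiv0$, then $\liminf E_L(T)>0$.*

*(c) If $E_L(M)\to0$ and $\partial K_\theta\subset R$, then*

$$\lim_{L\to\infty}E_L(T)=\mathcal E(\theta). \tag{4}$$

Thus each additional lead time removes, on average, one eigenvalue from the problem, in the order set by Equation 2. Assumptions 2 and 3 hold for typical convolution surrogates, and the threshold below needs no boundary condition.

**Corollary 1.** *Fix a lead $\tau\geq1$ and a finite stencil containing $(0,0)$, $(1,0)$ and $(0,1)$. Let $B$ be the torus. Let the surrogate and the true one-step dynamics be convolutions with real kernels on this stencil. For Lebesgue-almost every pair of kernels, and all inputs satisfying Assumption 1,*

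$$E_L(N)=0\ \text{ for large }L,\qquad \liminf_{L\to\infty}E_L(\lfloor\theta N\rfloor)>0\ \text{ for every }\theta\in(0,1).$$

BROC also couples physical variables. If these have Fourier multipliers $e_1,\dots,e_n$ relative to $u$, a corrected output has symbol $\sum_je_j\,(p_j\circ g)$. Put $\mathcal Df=\{g,f\}$, and define the Wronskian $\operatorname{Wr}(f_1,\dots,f_n)=\det(\mathcal D^{i-1}f_j)$.

**Theorem 2.** *Suppose Assumption 1 holds and $e_1,\dots,e_n$ are smooth. Suppose $\{g,\bar g\}$, $\operatorname{Wr}(e_1,\dots,e_n)$ and $\operatorname{Wr}(e_1,\dots,e_n,h)$ are nonzero at an interior point $k_0\ne0$ of $B$. There is $c>0$ such that, for large $L$,*

$$\Big\|h-\sum_je_j\,(p_j\circ g)\Big\|_L\ge c$$

*for all polynomials $p_j$ of degree at most $cN$. If $|g(k_0)|<1$, the same bound holds at every degree, provided all coefficients have modulus at most $e^{cN}$.*

The second statement limits ridge regression directly. Suppose BROC has ridge parameter $\lambda$ and has processed $J$ blocks, each with observed Frozen loss at most $\bar\ell$. Comparing its correction matrix $W$ with zero in the ridge objective gives $\lambda\|W\|_F^2\le J\bar\ell$. Passing below the floor therefore requires $J\bar\ell/\lambda\ge e^{\Omega(N)}$, whatever the block length. Appendix A contains the proofs.

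## 5 Worked Systems

All values in this section are analytic. Appendix B gives the calculations.

### 5.1 Numerical Diffusion

Let the surrogate be the upwind scheme for transport by half a cell per step along each axis. The target is the exact solution after two steps, and $w=1$:

$$g=\tfrac12(e^{-ik_1}+e^{-ik_2}),\qquad h=e^{-i(k_1+k_2)}.$$

Here $M\sim N/2$, and Equation 4 holds for every $\theta$. With $\psi=\pi(1-\theta)$,

$$\mathcal E(\theta)=\frac\psi\pi-\frac4\pi\,\frac{(\psi-\sin\psi)^2}{6\psi-8\sin\psi+\sin2\psi}. \tag{5}$$

For every sequence with $2\le T=o(N)$, the limiting error is $1/3$. The one-dimensional version has the same Frozen error, but its corrected error tends to $1/(T+1)$.

Table 1: Limiting MSE of the best shared correction on a grid of $N$ points; lower is better.

| Dimension | Frozen | $T=2$ | $T=20$ | $T=N/8$ | $T=N/4$ | $T=3N/8$ | $T=N/2$ |
|---|---|---|---|---|---|---|---|
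| One | .375 | .333 | .048 | 0 | 0 | 0 | 0 |
| Two | .375 | .333 | .333 | .287 | .209 | .109 | 0 |

### 5.2 Shifted Physical Parameters

Consider advection–diffusion on the band $|k|\le\kappa$:

$$g=e^{-iak_1-\eta|k|^2},\qquad h=e^{-\tau(ia'k_1+\eta'|k|^2)},\qquad \eta,\eta'>0,\quad 0<a\kappa<\pi.$$

If the shift preserves the Péclet number, so that $a'/\eta'=a/\eta$, then $E_L(T)\le Ce^{-cT}$ uniformly in $L$. Otherwise, Equation 4 holds with $\mathcal E(\theta)>0$ for every $\theta\in(0,1)$, although $E_L(M)=0$. In one dimension, the exponential bound holds for every shift.

### 5.3 Coupled Velocity Components

Linearize the two-dimensional incompressible Navier–Stokes equations about a uniform stream. The stream function then has the symbols of Section 5.2, with $\eta$ the viscosity. The velocity multipliers are $e_1=-ik_2$ and $e_2=ik_1$. If $a'/\eta'\ne a/\eta$, Theorem 2 applies to the target $e_2h$. Removing a Reynolds-number error thus needs $\Omega(N)$ lead times and exponentially large coefficients, even when both components are used.

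## 6 Discussion

The results concern linear dynamics, including the linearization of a smooth translation-equivariant network at a uniform steady state. We make no claim for nonlinear flows at finite amplitude. The limit keeps the grid spacing fixed while the domain grows, so the number of excited modes is proportional to $N$. Refining a fixed smooth field is a different limit. A positive floor is also compatible with large partial gains, such as those reported for BROC.

Two questions remain. We have not proved Equation 4 when the cavity boundary meets a singular value, although parts (a) and (b) still apply. For several variables, we have not found the constant in the $\Omega(N)$ bound.

## 7 Conclusion

For a surrogate with a two-dimensional spectrum, a shared pointwise map needs asymptotically one lead time per distinct eigenvalue to remove a non-holomorphic error. At shorter lengths, Hele-Shaw flow determines which modes are corrected. When its boundary is regular, the remaining error is the polynomial approximation error on the cavity.

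## A Theoretical Details

### A.1 Notation and cited results

Constants $c,C>0$ do not depend on $L$ and may change between lines. We write $D(z,r)$ for a disc, and $D/j$ for the disc concentric with $D$ whose radius is $j$ times smaller. The measure $g_*m$ is the image of $m$ under $g$.

Besides textbook complex analysis and interior elliptic estimates, we use two results.

**Constrained equilibrium** (Dragnev & Saff, 1997). Let $\sigma$ be a compactly supported planar probability measure with continuous logarithmic potential, and let $0<\theta<1$. There is a unique measure $0\le\nu\le\sigma$ of mass $\theta$ whose potential $U(z)=\int\log|z-\zeta|\,d\nu(\zeta)$ satisfies, for some constant $c_0$,

$$U\ge c_0\ \text{ on }\operatorname{supp}\nu,\qquad U\le c_0\ \text{ on }\operatorname{supp}(\sigma-\nu). \tag{6}$$

**Mean approximation** (Sinanjan, 1966, extending the Farrell–Markushevich theorem). If $K$ is compact with connected complement, polynomials are dense in the holomorphic functions on $\operatorname{int}K$ that are square-integrable for area.

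### A.2 Supporting results

**Lemma 1.** *Under Assumption 2, $cN\le M\le N$ for large $L$, and $\operatorname{supp}\sigma=g(B)$. The set $R$ is open and carries both $\sigma$ and $g_*m$. Their densities are bounded above and away from zero on compact subsets of $R$. For some $\beta>0$, uniformly in $z$ and $r$,*

$$\sigma_L(D(z,r))\le C(r+1/L)^\beta,\qquad \sigma(D(z,r))\le Cr^\beta. \tag{7}$$

Let $S_L$ consist of the $T$ points of $\Lambda_L$ with the largest values of $V$, with ties broken arbitrarily. The corresponding Lagrange basis of $\mathcal P_T$ is

$$\ell_s(z)=\frac zs\prod_{s'\in S_L\setminus\{s\}}\frac{z-s'}{s-s'},\qquad s\in S_L.$$

**Lemma 2.** *In the setting of Theorem 1, $S_L\supset\Lambda_L\cap\{V\ge\epsilon\}$ for each $\epsilon>0$ and large $L$. Uniformly for $s\in S_L$ and $z$ in a fixed compact set,*

$$|\ell_s(z)|\le\exp\big(M[V(z)-V(s)+o(1)]\big). \tag{8}$$

For the next lemma, let $k_0\neq0$ be an interior point of $B$ where $\{g,\bar g\}$ and $\operatorname{Wr}(e_1,\dots,e_n)$ are nonzero. Use $z=g(k)$ as a coordinate on a small neighborhood $O$ of $k_0$. There $\mathcal D=\{g,\bar g\}\,\bar\partial$, so replacing $\mathcal D$ by $\bar\partial$ multiplies each Wronskian by a nonvanishing function.

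Let $D$ be any sufficiently small disc centered at $g(k_0)$. Let $\mathcal F$ consist of the functions $F=\sum_jf_je_j$ with $f_j$ holomorphic near $\overline D$. Write $\|F\|_{L,D}$ for the norm $\|F\circ g\|_L$ restricted to $O\cap g^{-1}(D)$.

**Lemma 3.** *Under Assumption 1, for large $L$ and every $F\in\mathcal F$,*

$$\sup_{D/8}|F|\le C\|F\|_{L,D}+Ce^{-cN}\sup_D|F|. \tag{9}$$

### A.3 Spectral density and the cavity

*Proof of Lemma 1.* By analyticity, the union of $\partial B$ and the zero set of $\{g,\bar g\}$ in $B$ is compact and null. So is its image. Elsewhere $g$ is a local diffeomorphism. Hence $g_*m$ is absolutely continuous and is carried by the open set $R$. Near each point of $R$, the map $g$ is a finite covering, so the density of $g_*m$ is continuous and positive there.

If $g$ is injective on a small disc $O\subset B$, the modes in $O$ have distinct eigenvalues. This gives $M\ge cN$ and

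$$g_*(m|_O)\le\sigma\le Cg_*m.$$

The claims about the density and support of $\sigma$ follow.

The function $\operatorname{Re}g$ is analytic and nonconstant. At each point, some directional derivative of some order $j\geq1$ is therefore nonzero. On an interval where $|f^{(j)}|\ge c$, the elementary sublevel estimate gives $|\{|f-a|\le r\}|\le Cr^{1/j}$, uniformly in $a$. By Fubini's theorem and compactness, $\{|g-z|\le r\}$ has area at most $Cr^\beta$ in a fixed neighborhood of $B$. Since $g$ varies by $O(1/L)$ on a grid cell, Equation 7 follows. □

*Proof of Proposition 1.* Equation 7 makes the potential of every measure $0\le\nu\le\sigma$ continuous. Take $\nu$ from Equation 6, and set $V=U-c_0$. The minimum principle off $\operatorname{supp}\nu$ gives $V\ge0$ everywhere. The set $K_\theta=\{V=0\}$ is compact and contains $\operatorname{supp}(\sigma-\nu)$. In particular, $\nu=\sigma$ outside $K_\theta$. A bounded component of $\{V>0\}$ would violate the maximum principle, so the complement of $K_\theta$ is connected.

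For the boundary, we use the usual porosity argument for obstacle problems (cf. Caffarelli, 1998). Work in a disc compactly contained in $R$. At $\zeta\in K_\theta$, Jensen's formula gives

$$\frac1{2\pi}\int_0^{2\pi}V(\zeta+re^{it})\,dt=\int_0^r\frac{\nu(D(\zeta,t))}t\,dt. \tag{10}$$

The right side is at most $Cr^2$. As $V$ is nonnegative and subharmonic, it follows that $V\le C\operatorname{dist}(\cdot,K_\theta)^2$ locally.

Next let $V(z_1)>0$. The lower density bound makes $V-c|z-z_1|^2$ subharmonic on $\{V>0\}\cap D(z_1,r)$. This function is positive at $z_1$ and nonpositive on $K_\theta$. Hence $\max_{|z-z_1|=r}V\ge cr^2$.

Let $z_1$ approach $\zeta\in R\cap\partial K_\theta$. The two bounds show that every small $D(\zeta,2r)$ contains a disc of radius $c'r$ disjoint from $K_\theta$. By Lebesgue's density theorem, $R\cap\partial K_\theta$ is null. Thus $\sigma(\partial K_\theta)=0$.

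Since $\Delta V=0$ in $\operatorname{int}K_\theta$, we obtain $\nu=\sigma|_{\mathbb C\setminus K_\theta}$, which proves existence. For any set $K$ with the stated properties, $\sigma|_{\mathbb C\setminus K}$ satisfies Equation 6. It therefore equals $\nu$, and $K=K_\theta$. □

### A.4 Interpolation and sampling

*Proof of Lemma 2.* The connected set $\operatorname{supp}\sigma$ meets both $\{V=0\}$ and $\{V>0\}$. Hence $\sigma(0<V<\epsilon)>0$, and

$$\limsup\sigma_L(V\ge\epsilon)\le\sigma(V\ge\epsilon)<\theta.$$

This proves the first claim.

One of the sets $S_L$ and $\Lambda_L\setminus K_\theta$ contains the other. Both have $\theta M+o(M)$ points, because $\sigma(\partial K_\theta)=0$. Therefore $M^{-1}\sum_{S_L}\delta_s\to\nu$.

Fix $\delta>0$ and put $\log_\delta r=\log\max(r,\delta)$. Weak convergence and equicontinuity give

$$\frac1M\sum_{s'\in S_L\setminus\{s\}}\log_\delta|z-s'|=\int\log_\delta|z-\zeta|\,d\nu(\zeta)+o(1),$$

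uniformly in $s$ and on compact sets of $z$. By Equation 7, the integral lies between $U(z)$ and $U(z)+C\delta^\beta$. This bounds the numerator of $\ell_s$ from above.

For the denominator, take $z=s$. By Assumption 3 and Equation 7, removing the truncation lowers the sum by at most

$$\int_{L^{-A}}^\delta C(r+1/L)^\beta\,\frac{dr}r\le C\delta^\beta+CL^{-\beta}\log L.$$

Finally, $|z/s|\le CL^A$. Letting $L\to\infty$ and then $\delta\to0$ proves Equation 8. □

*Proof of Lemma 3.* **Local estimate.** With Wronskians formed using $\bar\partial$, define

$$\mathcal LF=\frac{\operatorname{Wr}(e_1,\dots,e_n,F)}{\operatorname{Wr}(e_1,\dots,e_n)}=\bar\partial^nF+\sum_{j<n}b_j\bar\partial^jF. \tag{11}$$

This operator is elliptic, has smooth coefficients, and annihilates $\mathcal F$. Its rescalings from discs $D(\zeta,r)\subset D$ to the unit disc have uniformly smooth coefficients. Interior estimates therefore bound $|F|+r|\nabla F|$ on $D(\zeta,r/2)$ by $Cr^{-1}\|F\|_{L^2(D(\zeta,r))}$.

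We lower the exponent by a standard argument. Let $z_*$ maximize $d(z)^4|F(z)|$ on $D(\zeta,r)$, where $d$ is the distance to the boundary of that disc. Then $|F|\le16|F(z_*)|$ on $D(z_*,d(z_*)/2)$. The $L^2$ estimate there gives

$$|F(z_*)|^2\le Cd(z_*)^{-2}|F(z_*)|^{3/2}\int_{D(\zeta,r)}|F|^{1/2}.$$

This bounds $d^4|F|$ throughout the disc. A second application of the interior estimate yields

$$\sup_{D(\zeta,r/2)}(|F|+r|\nabla F|)\le C\Big(r^{-2}\int_{D(\zeta,r)}|F|^{1/2}\Big)^2. \tag{12}$$

**Gaussian localization.** Consider the grid squares $k+[0,2\pi/L)^2$ in $O$ whose images $Q_k$ meet $D/2$. For large $L$, these images are disjoint, cover $D/2$, and have diameter at most $\delta=C/L$. Put $z_k=g(k)$ and $r=\delta/\gamma$, with $\gamma\le1/2$ a constant to be chosen. Define

$$\phi(z)=\operatorname{dist}(z,D/4)^2,\qquad H=|F|^{1/2}e^{-\phi/(2r^2)}.$$

The gradient of $\phi$ is 2-Lipschitz. Thus there is a holomorphic affine function $a_k$ with $|\phi-\operatorname{Re}a_k|\le|z-z_k|^2$. The function $F_k=Fe^{-a_k/r^2}$ belongs to $\mathcal F$. On $D(z_k,r)$, the quantities $|F_k|^{1/2}$ and $H$ agree up to a factor $e^{1/2}$. Applying Equation 12 to $F_k$ gives, for $z\in Q_k$,

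$$H(z)\le CH(z_k)+C\gamma^{1/2}r^{-2}\int_{D(z_k,r)}H.$$

Disjointness gives $\sum_k|Q_k|\mathbf 1_{D(z_k,r)}\le\pi(r+\delta)^2$. Integrating over $Q_k$ and summing, we obtain

$$\int_{D/2}H\le\frac CN\sum_k|F(z_k)|^{1/2}+C_1\gamma^{1/2}\int_DH,$$

where $C_1$ is independent of $\gamma$. Fix $\gamma$ with $C_1\gamma^{1/2}\le1/2$, and absorb the integral over $D/2$ into the left side.

On $D\setminus(D/2)$ we have $H\le e^{-cN}|F|^{1/2}$, since $r^2=O(1/N)$. On $D/4$ we have $H=|F|^{1/2}$. Therefore

$$\int_{D/4}|F|^{1/2}\le\frac CN\sum_k|F(z_k)|^{1/2}+Ce^{-cN}\sup_D|F|^{1/2}.$$

Hölder's inequality and Assumption 1 give

$$\frac1N\sum_k|F(z_k)|^{1/2}\le\|F\|_{L,D}^{1/2}\Big(\frac1N\sum_kw_L(k)^{-1/3}\Big)^{3/4}\le C\|F\|_{L,D}^{1/2}.$$

Equation 12 on $D/4$ completes the proof. □

### A.5 The error curve

*Proof of Theorem 1.* Assumption 1 implies $w_L\ge cN^{-3}$. Consequently,

$$\|f\circ g\|_L=O(1)\quad\Longrightarrow\quad\max_{\Lambda_L}|f|=O(N^2). \tag{13}$$

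This applies to any fixed polynomial. It also applies to $p_L$ and to an optimizer $p_L^*\in\mathcal P_M$, since both give orthogonal projections of $h$.

**(a)** Let $f_L\in\mathcal P_T$ satisfy $\|f_L\circ g\|_L=O(1)$, and fix $\epsilon>0$. For large $L$, Lemma 2 lets us define

$$\tilde f_L=f_L+\sum_{s\in\Lambda_L,\ V(s)\ge\epsilon}(p_L^*-f_L)(s)\,\ell_s\ \in\mathcal P_T.$$

This polynomial agrees with $p_L^*$ at every eigenvalue where $V\ge\epsilon$. It agrees with $f_L$ at the other points of $S_L$. All three polynomials vanish at zero.

On $\Lambda_L\setminus S_L$ we have $V<\epsilon/2$. Equations 8 and 13 give $|\tilde f_L-f_L|\le e^{-\epsilon M/3}$ there. Hence

$$E_L(T)\le E_L(M)+\|(h-f_L\circ g)\mathbf 1_{\{V\circ g<\epsilon\}}\|_L^2+o(1). \tag{14}$$

Taking $f_L=p_L$ shows that the squared error of $p_L$ on $\{V\circ g\ge\epsilon\}$ is at most $E_L(M)+o(1)$. This is the first claim. Taking a fixed polynomial $f_L=p$ gives

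$$\limsup E_L(T)\le\int_{\{V\circ g\le\epsilon\}}|h-p\circ g|^2w\,dm.$$

Let $\epsilon\to0$ and take the infimum over $p$.

**(b)** Expand $p_L=\sum_sp_L(s)\ell_s$. Since $V\geq0$ and $V=0$ on $K_\theta$, Equations 8 and 13 give

$$\sup_{K_\theta}|p_L|\le e^{o(N)}.$$

Take a point of $R\cap\operatorname{int}K_\theta$ and a preimage $k_0$. The symmetry of $g$ forces $\{g,\bar g\}(0)=0$, so $k_0\neq0$. Apply Lemma 3 with $n=1$, $e_1=1$ and $D\subset K_\theta$. The last term in Equation 9 tends to zero, so $p_L$ is uniformly bounded on $D/8$. This proves local boundedness. Lemma 1 and Proposition 1 give the stated measure.

Suppose $E_L(T)\to0$ along a subsequence. By Montel's theorem, a further subsequence of $p_L$ converges locally uniformly to a holomorphic function $f$. Assumption 1 then gives $h=f\circ g$ on a nonempty open set. Thus $\{g,h\}$ vanishes there, and everywhere by analyticity.

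**(c)** Pass to a subsequence attaining $\liminf E_L(T)$, and write $p_L=zq_L$. Choose a compact neighborhood $G\subset R$ of $\partial K_\theta$. For each small $\epsilon>0$, part (b) bounds $q_L$ on the points of $K_\theta$ at distance $\epsilon$ from its boundary. The maximum principle extends the bound to all points of $K_\theta$ at greater distance.

A subsequence therefore converges locally uniformly on $\operatorname{int}K_\theta$ to a holomorphic function $q$. Insert a continuous cutoff $\chi\circ g$ into Equation 1, with $0\le\chi\le1$ compactly supported in $\operatorname{int}K_\theta$. Letting $L\to\infty$ and then $\chi\uparrow1$ gives

$$\liminf E_L(T)\ge\int_{g^{-1}(\operatorname{int}K_\theta)}|h-g\,(q\circ g)|^2w\,dm. \tag{15}$$

On $G$, both $|z|$ and the density of $g_*m$ are bounded away from zero. Hence $q$ is square-integrable for area on $\operatorname{int}K_\theta$. By the mean approximation theorem, some polynomials converge to $q$ in that norm, and thus also locally uniformly.

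The density of $g_*m$ is bounded on $G$, so these polynomials also converge in $L^2(g_*m)$ on $\operatorname{int}K_\theta$. Since $g_*m(\partial K_\theta)=0$, the right side of Equation 15 is at least $\mathcal E(\theta)$. Part (a) gives the reverse inequality. □

*Proof of Corollary 1.* The symbol $g(k)$ is linear in the kernel. For distinct $k,k'\in B_L$, the linear form $g(k)-g(k')$ has a coefficient of modulus at least $4/L$. The form $g(k)$ has a coefficient equal to one.

Within a bounded box of kernels, each of these $O(L^4)$ forms has modulus below $L^{-7}$ on a set of measure $O(L^{-6})$. By Borel–Cantelli, almost every kernel satisfies Assumption 3 and has $M=N-1$ for large $L$. Interpolation then gives $E_L(N)=0$.

Write $h=\tilde g^\tau$, where $\tilde g$ is the true one-step symbol. At $k=(\pi/2,0)$, the quantities $\{g,\bar g\}$ and $\{g,h\}$ are polynomials in the kernel entries. The first is nonzero for the upwind kernel. The second is nonzero for $g=e^{-ik_1}$ and $\tilde g=e^{-ik_2}$. Both are therefore nonzero almost everywhere. Every sequence of grids has a subsequence on which $\sigma_L$ converges, and Theorem 1(b) applies to it. □

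### A.6 Coupled variables and coefficient size

*Proof of Theorem 2.* Use the coordinates of Lemma 3, and let $F=\sum_jp_je_j$ satisfy $\|h-F\|_{L,D}\le1$. We first show that either hypothesis bounds $F$ uniformly on $D/8$.

Suppose the degrees are at most $T$. The identities $\bar\partial^iF=\sum_jp_j\bar\partial^ie_j$, for $0\le i<n$, form a uniformly invertible system. Interior estimates give $\sup_{D/16}|p_j|\le C\sup_{D/8}|F|$. The growth bound for polynomials on concentric discs then gives

$$\sup_D|F|\le C\,16^T\sup_{D/8}|F|.$$

If $T\le c'N$ with $c'$ small, the last term of Equation 9 can be absorbed into its left side.

Suppose instead that $|g(k_0)|<1$ and the coefficients are bounded by $e^{c'N}$. Choose $\overline D$ inside the open unit disc. Summing a geometric series gives $\sup_D|F|\le Ce^{c'N}$, so the last term of Equation 9 is bounded for small $c'$.

If the theorem failed, there would be such functions $F_L$, along some sequence $L\to\infty$, with $\|h-F_L\|_{L,D}\to0$. By interior estimates, a subsequence converges with all derivatives on $D/16$. The limit equals $h$ by Assumption 1, and it is annihilated by the operator in Equation 11. This contradicts $\operatorname{Wr}(e_1,\dots,e_n,h)(k_0)\ne0$. □

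## B Details of the Worked Systems

### B.1 Gaussian inputs

For a stationary Gaussian field, the ratios $w_L(k)/w(k)$ are independent unit exponentials, one for each pair $\pm k$. An exponential variable and its power $-1/3$ both have finite variance. Chebyshev's inequality gives deviation probabilities $O(L^{-2})$ for the averages in Assumption 1, tested against any fixed continuous function. Borel–Cantelli and a countable dense family of test functions give almost sure convergence.

At most three self-conjugate modes have $\chi_1^2$ ratios instead. Almost surely these eventually lie in $[N^{-3},N^{1/2}]$, so they do not affect the conclusion.

### B.2 Numerical diffusion

A nonzero sum of two unit complex numbers determines the unordered pair. Thus all but $O(L)$ modes occur in pairs with a common eigenvalue, so $M\sim N/2$ and $\sigma=g_*m$. We have $h=g/\bar g$ except on the at most $L$ modes where $g=0$. Hence $E_L(M)\to0$.

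The eigenvalues have moduli $|\cos(\pi j/L)|$ and arguments in $(\pi/L)\mathbb Z$. Together with zero, they are therefore $cL^{-2}$-separated. The bracket $\{g,\bar g\}$ is a nonzero multiple of $\sin(k_1-k_2)$, so $R=\{0<|z|<1\}$.

Under $\sigma$, the argument of $z$ is uniform and independent of $|z|=\sin s$, where $s$ is uniform on $[0,\pi/2]$. A rotation-invariant measure $\nu$ has potential $\int\log\max(|z|,|\zeta|)\,d\nu(\zeta)$. By Proposition 1,

$$K_\theta=\{|z|\le\sin(\psi/2)\},$$

whose boundary lies in $R$. On this disc, $z/\bar z$ is orthogonal to every monomial except $z^2$. Therefore

$$\mathcal E(\theta)=\frac2\pi\min_c\int_0^{\psi/2}(1-c\sin^2s)^2\,ds=\frac2\pi\Big(\frac\psi2-\frac{I_2^2}{I_4}\Big),$$

where $I_2=(\psi-\sin\psi)/4$ and $I_4=(6\psi-8\sin\psi+\sin2\psi)/32$. This is Equation 5.

As $\theta\to0$, the value tends to $1/3$, which $p=\frac43z^2$ attains on the whole spectrum. As $\theta\to1$, it tends to zero. Monotonicity in $T$ gives the claims for $T=o(N)$ and $T=N/2$. The Frozen forecast $p=z^2$ has limiting error $\frac2\pi\int_0^{\pi/2}\cos^4s\,ds=3/8$.

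In one dimension, put $\xi=e^{-ik}$, $g=(1+\xi)/2$ and $h=\xi$. The possible residuals are exactly the polynomials in $\xi$ of degree at most $T$ that equal $-1$ at $\xi=-1$. By Cauchy–Schwarz, their least mean square on the circle is $1/(T+1)$.

### B.3 Shifted physical parameters

Direct differentiation gives

$$\{g,\bar g\}=4ia\eta k_2|g|^2,\qquad \{g,h\}=2i\tau(a\eta'-a'\eta)k_2\,gh.$$

The exponent of $g$ ranges over the convex region

$$\{\zeta:\ -\eta\kappa^2\le\operatorname{Re}\zeta\le-\eta(\operatorname{Im}\zeta)^2/a^2\}.$$

Since $a\kappa<\pi$, the exponential is injective and bi-Lipschitz near this region. Hence $g(B)$ is a closed Jordan domain with an exterior tangent disc at every boundary point, and $R$ is its interior.

Distinct eigenvalues are $cL^{-2}$-separated and bounded away from zero. The only coincidences are between $(k_1,k_2)$ and $(k_1,-k_2)$, where $h$ also agrees. Thus $E_L(M)=0$ and $\sigma=g_*m/m(B)$.

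It remains to show that $K_\theta\subset R$. The function $V$ is positive and harmonic outside $g(B)$. If it vanished at $\zeta\in\partial g(B)$, Hopf's lemma in the exterior disc would make the left side of Equation 10 at least $cr$.

However, $g(k)\in D(\zeta,r)$ confines $k_1$, and then $k_2^2$, to intervals of length $O(r)$. So $\sigma(D(\zeta,r))\le Cr^{3/2}$, and the right side of Equation 10 is $O(r^{3/2})$. This contradiction shows that Theorem 1(c) applies for every $\theta$. Part (b) gives positivity when the Péclet numbers differ.

When they agree, $h/g=g^{\tau\eta'/\eta-1}$ is a holomorphic function of $g$ near the spectrum. In one dimension, $g$ is an injective analytic parametrization of an arc, with $g,g'\ne0$. So $h/g$ is holomorphic in $g$ near that arc for every shift. A function holomorphic near a compact set with connected complement has uniform polynomial approximants with geometrically decreasing error (Bernstein–Walsh). This gives both exponential bounds.

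### B.4 Coupled velocity components

The two Wronskians are entire functions of $k\in\mathbb C^2$. Along the complex curve

$$k(t)=\big(\cos t-ia/(2\eta),\ \sin t\big),$$

the symbol $g$ is constant and $\mathcal D=-2\eta g\,d/dt$. Up to nonzero constants, the functions $e_1,e_2,e_2h$ become

$$\sin t,\qquad \cos t-\frac{ia}{2\eta},\qquad \Big(\cos t-\frac{ia}{2\eta}\Big)e^{-i\tau(a'-a\eta'/\eta)\cos t}.$$

These analytic functions are linearly independent when $a'/\eta'\ne a/\eta$, so neither Wronskian vanishes identically. Both are therefore nonzero at almost every real $k_0\in B$. Since also $\{g,\bar g\}(k_0)\ne0$ and $|g(k_0)|<1$ almost everywhere, both statements of Theorem 2 apply.
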